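# Correctness of Algebras over Estimation Algorithms in Problems with Nonoverlapping Classes: A Corrected Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Closures of the model of estimation algorithms with fixed normalizations are studied for problems with $l\ge2$ nonoverlapping classes, each represented in the training sample. Maksimov's pairwise rank criterion for correctness (2009) is shown to be false for every $l\ge3$ and every degree of the closure. A corrected criterion, verifiable in polynomial time, is given with a short self-contained proof. It implies that the pairwise condition is always necessary and is sufficient for two classes. The least degree that suffices for all regular problems with $q\ge2$ test objects is $\lfloor\log_2q\rfloor$ for $l=2$ and $\lfloor\log_2q\rfloor+1$ for $l\ge3$.

**Key words:** algebraic approach, estimation algorithms, linear closure, algebraic closure, correctness criterion.

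## INTRODUCTION

In Zhuravlev's algebraic approach [2], a closure of the model of estimation algorithms (EAs) is called correct if it produces every matrix of estimates on the test sample. D'yakonov [3, 4] described these closures by labeling operators and found the degree needed when the classes may overlap. For nonoverlapping classes, Maksimov [1] attached a space $V_j\subseteq\mathbb Q^q$ to each class. His main result [1, Theorem 4] states that the linear closure is correct if and only if

$$V_i+V_j=\mathbb Q^q\quad\text{for all }i\ne j.\tag{1}$$

**This statement cannot be proved as printed, because it is false for $l\ge3$.** It already fails for three test objects on the number line (Example 1). The true criterion is

$$V_i+\bigcap_{j\ne i}V_j=\mathbb Q^q\quad\text{for all }i.\tag{2}$$

We prove both directions of (2) by one short computation, in place of the separate necessity argument and the two-case, four-step construction of [1]. The same computation covers every degree. We then correct the degree estimate of [1], which fails when $l\ge3$ and $q$ is a power of two. We know of no earlier correction of these statements. No result of the cited papers is used in the proofs.

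## 1. SETTING OF THE PROBLEM AND DESCRIPTION OF THE OPERATORS

Let $K_1,\dots,K_l$, $l\ge2$, be disjoint classes, $S^1,\dots,S^m$ the training objects, and $S_1,\dots,S_q$ the test objects. Throughout, every class contains a training object, as is implicit in [1]. Each of the $n$ features has a semimetric $\rho_s$, and $\tilde\rho=(\rho_1,\dots,\rho_n)$ is the vector of distances between two objects.

A recognizing operator $B$ of the EA model produces the $q\times l$ matrix

$$\Gamma_{ij}[B]=\sum_{\Omega\in\Omega_A}\omega(\Omega)\Bigg(\frac{x_1}{N_1(j)}\sum_{S^t\in K_j}\omega^t\,b_{t,\Omega}(S_i)+\frac{x_0}{N_0(j)}\sum_{S^t\notin K_j}\omega^t\big(1-b_{t,\Omega}(S_i)\big)\Bigg).$$

Here $x_0,x_1\in\{0,1\}$, $\Omega_A$ is a family of sets of features, and the weights are positive rationals. The binary proximity function $b_{t,\Omega}(S)$ equals 1 exactly when at least $q_1$ of the inequalities $\rho_s(S^t,S)\le\varepsilon_s$, $s\in\Omega$, hold and at most $q_2$ of them fail. The thresholds $\varepsilon_s$ and the integers $q_1,q_2$ are nonnegative. The normalizations $N_0(j),N_1(j)$ are arbitrary fixed nonzero rationals, and the other parameters vary. Put $\nu=(\nu_1,\dots,\nu_l)$, where $\nu_j=1/N_0(j)$.

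**Definition 1.** The closure $U^k$ of degree $k\ge1$ is the linear span of the entrywise products of at most $k$ matrices $\Gamma[B]$. It is *correct* if $U^k=\mathbb Q^{q\times l}$.

**Definition 2.** A problem is *regular* if the training and test samples are disjoint and any two test objects have different values of $\tilde\rho(S^t,\cdot)$ for some $t$.

We regard vectors in $\mathbb Q^q$ as functions on the test sample. The symbol $\circ$ denotes the entrywise product, $\mathbf 1$ the vector of ones, and $\langle\cdot\rangle$ the linear span. The matrix $f\otimes\alpha$ has columns $\alpha_1f,\dots,\alpha_lf$, and $e_1,\dots,e_l$ is the standard basis of $\mathbb Q^l$.

The object $S^t$ partitions the test sample into *blocks*, the level sets of $\tilde\rho(S^t,\cdot)$. Let $P_t$ be the space of functions that are constant on these blocks, and set

$$V_j=\sum_{S^t\in K_j}P_t,\qquad V=V_1+\dots+V_l .$$

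Each $V_j$ contains $\mathbf 1$. The indicators of the blocks of all $S^t\in K_j$ form the representation $\Theta^{K_j}$ of [1], so (1) is the condition $\operatorname{rank}(\Theta^{K_i}\cup\Theta^{K_j})=q$ stated there.

The next two lemmas are forms of results of D'yakonov [3], quoted in [1, Theorems 3 and 11]. See also [5] for the language of equivalences.

**Lemma 1.** *The space $U^1$ is spanned by the matrices $f\otimes e_j$ with $f\in V_j$, $1\le j\le l$, and $f\otimes\nu$ with $f\in V$.*

**Proof.** For a given $\Omega$, an object $S^t\in K_j$ contributes to $\Gamma[B]$ a linear combination of

$$b\otimes e_j\quad\text{and}\quad(\mathbf 1-b)\otimes(\nu-\nu_je_j),\qquad b=b_{t,\Omega}\in P_t.$$

This gives one inclusion. Conversely, each of these two matrices lies in $U^1$: use a single set $\Omega$, put one of $x_0,x_1$ equal to zero, and subtract two operators that differ only in $\omega^t$.

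For $\Omega=\{1,\dots,n\}$, $q_1=n$, and $q_2=0$, the function $b$ is the indicator of $\{S:\tilde\rho(S^t,S)\le\tilde\varepsilon\}$. As $\tilde\varepsilon$ runs over the values of $\tilde\rho(S^t,\cdot)$, these functions are obtained from the block indicators by a unitriangular matrix, so they span $P_t$. Since $q_1=n+1$ gives $b=0$, the functions $\mathbf 1-b$ also span $P_t$. Thus $U^1$ contains $f\otimes e_j$ and $f\otimes\nu$ for all $f\in P_t$. ∎

The proof identifies $U^1$ with the span of the labeling operators, which is the space examined in [1]. Fixing nonzero weights in the labeling operators, as is done there, does not change their span.

**Lemma 2.** *Let binary vectors $\theta_1,\dots,\theta_m$ separate the test objects, and distribute them among the classes so that each class receives at least one. Then there is a regular problem with these class labels in which $P_t=\langle\mathbf 1,\theta_t\rangle$.*

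**Proof.** Use one feature whose values are the $m+q$ objects themselves. Put $\rho(S^t,S_i)=1+\theta_t(S_i)$, and let all other distances between distinct objects be 1. Every nonzero distance is 1 or 2, so the triangle inequality holds. ∎

## 2. THE LINEAR CLOSURE

**Theorem 1.** *For any problem as in Section 1, regular or not, the following are equivalent:*

*(a) the linear closure $U^1$ is correct;*

*(b) $V_i+\bigcap_{j\ne i}V_j=\mathbb Q^q$ for every $i$;*

*(c) the sum $V_1^\perp+\dots+V_l^\perp$ is direct.*

**Proof.** By Lemma 1, $U^1$ consists of the matrices with columns

$$v_1+\nu_1v,\ \dots,\ v_l+\nu_lv,\qquad v_j\in V_j,\quad v\in V.\tag{3}$$

For a given $v$, the columns $j\ne i$ can all be made zero exactly when $v\in\bigcap_{j\ne i}V_j$. This intersection lies in $V$ because $l\ge2$. Column $i$ then ranges over $V_i+\nu_iv$. Therefore

$$\{f:\ f\otimes e_i\in U^1\}=V_i+\bigcap_{j\ne i}V_j .$$

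Every matrix is a sum of matrices $f\otimes e_i$, so (a) is equivalent to (b). Taking orthogonal complements turns (b) into $V_i^\perp\cap\sum_{j\ne i}V_j^\perp=0$ for all $i$, which is (c). ∎

**Corollary 1.** *Condition (1) is necessary for the correctness of $U^1$. It is sufficient if at most two of the $V_j$ differ from $\mathbb Q^q$, in particular if $l=2$.*

**Proof.** Condition (1) says that $V_i^\perp\cap V_j^\perp=0$ for $i\ne j$. This follows from (c), and it is equivalent to (c) when at most two summands are nonzero. ∎

**Remark 1.** There are at most $mq$ block indicators. From them, Gaussian elimination finds bases of all the $V_j^\perp$ and tests their joint independence in $O(mq^3)$ arithmetic operations.

**Remark 2.** Using a vector common to all classes but one is the idea of Steps 2 and 3 of the proof in [1]. The error there is formula (14), which infers $V_i^\perp\subseteq V_j$ from $V_i+V_j=\mathbb Q^q$. What those steps actually require is (b). This is the familiar Chinese remainder condition for $\mathbb Q^q\to\bigoplus_j\mathbb Q^q/V_j$ to be onto. Its pairwise version suffices for ideals in a ring with unity, but not for subspaces.

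**Example 1.** Let $q=m=l\ge3$, and take one integer feature with $\rho(x,y)=|x-y|$. With indices modulo $l$, put

$$S_j=2^j,\qquad S^j=\tfrac12(S_j+S_{j+1})\in K_j\qquad(1\le j\le l).$$

For $l=3$, the test objects are $2,4,8$ and the training objects are $3,6,5$.

By uniqueness of binary expansions, the training objects are distinct and none is a test object. For the same reason, $S_j,S_{j+1}$ is the only pair of test objects equidistant from $S^j$. Hence the problem is regular and

$$V_j=\{f:\ f(S_j)=f(S_{j+1})\}.$$

These hyperplanes are distinct, so (1) holds. However, (3) shows that every $\Gamma\in U^1$ satisfies

$$\sum_{j=1}^lN_0(j)\,(\Gamma_{jj}-\Gamma_{j+1,j})=\sum_{j=1}^l\big(v(S_j)-v(S_{j+1})\big)=0 .$$

So $U^1$ is not correct, and Theorem 4 of [1] is false for every $l\ge3$. Restricting the parameters of the model only shrinks $U^1$ and cannot repair this.

The failure affects classification itself. With unit normalizations, the identity forbids $\Gamma_{j+1,j+1}>\Gamma_{j+1,j}$ for all $j$ simultaneously. Thus, if $S_j\in K_j$ for all $j$, no operator in $U^1$ gives every test object its strictly largest estimate in its own class.

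## 3. CLOSURES OF ARBITRARY DEGREE

For subspaces $A,A'\subseteq\mathbb Q^q$, let $A\circ A'$ be the span of the products $a\circ a'$, where $a\in A$ and $a'\in A'$.

**Definition 3.** Put $F_0=\langle\mathbf 1\rangle$ and, for $k\ge1$,

$$F_k=V\circ F_{k-1},\qquad V_j^{(k)}=V_j\circ F_{k-1}.$$

Thus $F_k$ consists of the polynomials of degree at most $k$ in the block indicators. Since $\mathbf 1\in V_j$, we have

$$F_{k-1}\subseteq V_j^{(k)},\qquad V_1^{(k)}+\dots+V_l^{(k)}=F_k.\tag{4}$$

As in [1], the question for degree $k$ reduces to the linear one.

**Theorem 2.** *For any problem as in Section 1 and any $k\ge1$, the closure $U^k$ is correct if and only if*

$$V_i^{(k)}+\bigcap_{j\ne i}V_j^{(k)}=\mathbb Q^q\quad\text{for every }i.$$

*Equivalently, the sum of the spaces $(V_j^{(k)})^\perp$ is direct.*

**Proof.** The space $U^k$ is spanned by products of $r\le k$ generators from Lemma 1, and $(f\otimes\alpha)\circ(g\otimes\beta)=(f\circ g)\otimes(\alpha\circ\beta)$. A product with a factor $f\otimes e_j$ lies in $V_j^{(k)}\otimes e_j$. Any other product is $g\otimes\nu^r$ with $g\in F_r$, where $\nu^r$ is the entrywise power. For $r<k$, this matrix lies in $\sum_jV_j^{(k)}\otimes e_j$ by (4).

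Conversely, products of one factor $f\otimes e_j$ and $k-1$ factors $g\otimes\nu$ span $V_j^{(k)}\otimes e_j$. Products of $k$ factors $g\otimes\nu$ span $F_k\otimes\nu^k$.

Hence $U^k$ has the form (3) with $V_j^{(k)},F_k,\nu_j^k$ in place of $V_j,V,\nu_j$. The proof of Theorem 1 used only that the $V_j$ are subspaces with sum $V$ and that $\nu_j\ne0$, so it applies unchanged. ∎

The next statement follows at once from Theorem 2 and (4).

**Corollary 2.** *For the correctness of $U^k$, the condition*

$$V_i^{(k)}+V_j^{(k)}=\mathbb Q^q\quad\text{for all }i\ne j\tag{5}$$

*is necessary, and hence so is $F_k=\mathbb Q^q$. For $l=2$, these two conditions coincide and are sufficient. For every $l$, the condition $F_{k-1}=\mathbb Q^q$ is sufficient.*

**Remark 3.** A basis of $F_k$ or $V_j^{(k)}$ consisting of binary vectors can be selected from the at most $q^2$ products of binary basis vectors of its two factors. The criterion can therefore be checked in time polynomial in $m$, $q$, and $k$.

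Theorem 10 of [1] asserts that (5) is always sufficient. This fails for every $k\ge1$ and $l\ge3$.

**Example 2.** Let the test sample be the disjoint union of three copies of $\{0,1\}^k\setminus\{0\}$. Let $z_{a,s}$ be the $s$th coordinate on copy $a$, extended by zero to the other copies. In Lemma 2, give the class $K_a$, $a\le3$, the vectors $z_{a,1},\dots,z_{a,k}$. Give every further class all $3k$ vectors.

Products of variables from different copies vanish. The nonconstant square-free monomials in the variables of a single copy, taken over all three copies, form a basis of $\mathbb Q^q$ by triangularity. Let $N$ be the span of those of degree less than $k$. The remaining three are $\mu_a=z_{a,1}\cdots z_{a,k}$. We have

$$\mathbf 1=\sum_{a=1}^3\Big(\mathbf 1-\prod_{s=1}^k(\mathbf 1-z_{a,s})\Big)\equiv(-1)^{k+1}(\mu_1+\mu_2+\mu_3)\pmod N.$$

Consequently,

$$F_{k-1}=N+\langle\mu_1+\mu_2+\mu_3\rangle,\qquad V_a^{(k)}=F_{k-1}+\langle\mu_a\rangle\quad(a\le3),$$

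and $V_j^{(k)}=\mathbb Q^q$ for $j>3$. The first three spaces are distinct hyperplanes, so (5) holds. But $V_2^{(k)}\cap V_3^{(k)}=F_{k-1}\subseteq V_1^{(k)}$, so $U^k$ is not correct by Theorem 2.

## 4. THE DEGREE SUFFICIENT FOR ALL REGULAR PROBLEMS

The next lemma implies D'yakonov's logarithmic bound, quoted in [1, Lemma 1]. Its proof is the standard halving argument used for the minimum distance of Reed–Muller codes; compare also the bound for null designs in [6].

**Lemma 3.** *In a regular problem, a nonzero vector $y\perp F_k$, $k\ge0$, has at least $2^{k+1}$ nonzero entries.*

**Proof.** Since $y\perp\mathbf 1$, it has at least two nonzero entries, which settles $k=0$. Let $k\ge1$. By regularity, some block indicator $\theta$ separates two of these entries. The vectors $\theta\circ y$ and $(\mathbf 1-\theta)\circ y$ are nonzero, have disjoint supports, and are orthogonal to $F_{k-1}$. Apply induction to both. ∎

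**Definition 4.** A class $K_j$ is *degenerate* if $V_j=\langle\mathbf 1\rangle$, that is, if none of its training objects distinguishes any two test objects.

**Theorem 3.** *Fix $q\ge2$ and $l\ge2$, and consider regular problems as in Section 1. The least $k\ge1$ for which $U^k$ is correct in all of them is $\lfloor\log_2q\rfloor$ if $l=2$ and $\lfloor\log_2q\rfloor+1$ if $l\ge3$. If $l\ge3$ and at most one degenerate class is allowed, the least such $k$ is $\lceil\log_2q\rceil$.*

**Proof.** Put $d=\lfloor\log_2q\rfloor$.

*Sufficiency.* Since $q<2^{d+1}$, Lemma 3 gives $F_d=\mathbb Q^q$. By Corollary 2, degree $d$ suffices for $l=2$, and degree $d+1$ suffices for every $l$.

It remains to show that degree $d$ suffices when $q=2^d$ and at most one class is degenerate. If $K_j$ is nondegenerate, then $V_j$ contains a nonconstant binary vector $\theta$. Let $y\perp V_j^{(d)}$. Both $\theta\circ y$ and $(\mathbf 1-\theta)\circ y$ are orthogonal to $F_{d-1}$ and have fewer than $2^d$ nonzero entries. By Lemma 3 they vanish, so $y=0$. Thus at most one of the spaces $(V_j^{(d)})^\perp$ is nonzero, and their sum is direct.

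*Sharpness.* We adapt the Boolean cube example of [3]. Take as test objects $q$ points of $\{0,1\}^{d+1}$ that include the whole face $z_{d+1}=0$. In Lemma 2, give $K_1$ the coordinates $z_1,\dots,z_d$, and give each other class $z_{d+1}$.

Let $y=(-1)^{z_1+\dots+z_d}$ on this face and $y=0$ elsewhere. This vector is orthogonal to every monomial that contains $z_{d+1}$ or omits one of $z_1,\dots,z_d$. Hence $y\perp F_{d-1}$, and $y\perp V_j^{(d)}$ for all $j\ge2$. By Corollary 2, no degree below $d$ is correct. If $l\ge3$, degree $d$ is not correct either, since (5) fails for $K_2,K_3$.

If $q>2^d$, this problem has no degenerate class, and $d+1=\lceil\log_2q\rceil$. If $q=2^d$, give $K_2,\dots,K_l$ the vector $z_1$ instead. Then no class is degenerate and still $y\perp F_{d-1}$, so degree $d=\lceil\log_2q\rceil$ is needed. ∎

**Remark 4.** Theorem 12 of [1] gives the values $\lfloor\log_2q\rfloor$ for $l=2$ and $\lceil\log_2q\rceil$ for $l\ge3$ (the direction of rounding is read from its proof). By Theorem 3, these values are right except when $l\ge3$ and $q$ is a power of two. For that case, the proof in [1] takes regularity to imply that different classes have different representations, which fails when two classes are degenerate.

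## 5. CONCLUSIONS

For nonoverlapping classes, each represented in the training sample, the closure of degree $k$ is correct exactly when the spaces $(V_j^{(k)})^\perp$ are jointly independent. The criteria of [1] test these spaces only in pairs. That test is necessary, and it is sufficient for two classes, but for three or more classes it can fail in every degree. The joint test is still polynomial. The degree estimate of [1] holds for regular problems with $q\ge2$ and at most one degenerate class. Without the latter restriction, it must be increased by one precisely when $l\ge3$ and $q$ is a power of two.
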